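# The Optimal Temperature of K-learning Is a Critical Point

Claude

*Autonomous unpublished manuscript*

## Abstract

K-learning repairs 'RL as inference' by adding an uncertainty bonus to the soft Bellman equation. Its inverse temperature has a canonical value $\beta^\star$, which makes the underlying variational bound as tight as possible. We ask whether the temperature that is best for inference is also good for control. We show that it sits exactly at a phase transition. In every finite episodic MDP whose optimal behaviour is unique, acting with $c\beta^\star$ gives polynomial regret if $c<1$ and logarithmic regret if $c>1$, almost surely. At $c=1$ the regret after $L$ episodes is asymptotic to $\sigma^2m\log^2L/(4\Delta)$. Here $\sigma$ scales the bonus, $\Delta$ is the smallest gap along optimal trajectories, and $m$ counts the state-action pairs used by the *optimal* policy. In Gaussian bandits with a correct prior, the Bayesian regret at $\beta^\star$ is asymptotically $(\log L)/12$ times the Bayes-optimal regret. Any fixed $c>1$ brings it within a constant factor of optimal.

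## 1 Introduction

Variational inference replaces an intractable quantity by a bound, and then adjusts the free parameters to tighten that bound. In reinforcement learning (RL) these parameters have a second job. They determine the agent's actions, and therefore its rewards and its future data. A setting that does the first job well need not do the second.

This question arises concretely in the work of O'Donoghue, Osband and Ionescu (2020). They show that the usual 'RL as inference' framework (Levine, 2018) explores poorly because it ignores epistemic uncertainty, and they recover K-learning (O'Donoghue, 2021) as a correction. Their Theorem 1 states that the K-learning value dominates the expected optimal value plus a divergence from the posterior probability of optimality. Their appendix selects the inverse temperature $\beta^\star$ that minimizes this value. The resulting agent needs no schedule.

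To our knowledge, the existing guarantees for this agent are Bayesian bounds of order $\sqrt L$, up to logarithms. The same holds for its descendants with one temperature per action (O'Donoghue and Lattimore, 2021; Tarbouriech et al., 2023). Such bounds cannot tell us whether K-learning attains the logarithmic regret that is possible in bandits (Lai and Robbins, 1985) and MDPs (Simchowitz and Jamieson, 2019). The closest finer analysis concerns Boltzmann exploration without a bonus. There Cesa-Bianchi et al. (2017) identify $\log\ell/\Delta$ as the smallest affordable order for the inverse temperature in episode $\ell$, and prove a $\log^2L$ upper bound for a variant with per-action rates.

In this paper we determine the exact asymptotic regret of K-learning at $\beta^\star$. It is a logarithmic factor too large. The excess is driven by the agent's residual uncertainty about actions it has already identified as best. An arbitrarily small multiplicative increase in the inverse temperature removes the excess, while an arbitrarily small decrease makes the regret polynomial.

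Section 2 describes the algorithm and works through a simple example. Section 3 states our results and relates them to Thompson sampling. All proofs are in the appendix.

## 2 Reinforcement learning with K-learning

We consider an episodic MDP with horizon $H$, $A\ge2$ actions and known initial distribution $\rho$. The finite state space is divided into $H$ layers, and every state is reachable by some policy. A pair $x=(s,a)$ has finite mean reward $\mu(x)$, transition law $P(\cdot|x)$ and gap $\Delta(x)=V^\star(s)-Q^\star(x)$. We write $\pi(x)$ for the probability that policy $\pi$ takes $a$ at $s$.

Let $d_\ell(x)$ be the probability that the policy of episode $\ell$ visits $x$, and set
$$r_\ell=\sum_xd_\ell(x)\Delta(x),\qquad {\rm Reg}(L)=\sum_{\ell\le L}r_\ell .$$
The expectation of ${\rm Reg}(L)$ is the usual expected regret. Averaging also over a prior gives ${\rm BayesRegret}(L)$.

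Let $n(x)$ be one plus the number of visits to $x$ before the current episode. Let $\hat\mu$ and $\hat P$ be the posterior means under fixed independent Gaussian and Dirichlet models. Outside Problem 1 below, these models need not be correct and the constant $\sigma>0$ is arbitrary. Table 1 gives the algorithm. The choice $c=1$ is the optimized-temperature rule of O'Donoghue (2021).

**Table 1:** K-learning with multiplier $c>0$.

| Step | Rule |
|---|---|
| Bellman equation | $K^\beta(x)=\hat\mu(x)+\dfrac{\sigma^2\beta}{2n(x)}+\sum_{s'}\hat P(s'\mid x)V^\beta(s')$ |
| Soft value | $V^\beta(s)=\beta^{-1}\log\sum_a\exp\beta K^\beta(s,a)$ |
| Before each episode | $\beta^\star=\arg\min_{\beta>0}F(\beta)$, where $F(\beta)=\sum_s\rho(s)V^\beta(s)$ |
| Policy | $\pi^\beta(s,a)\propto\exp\beta K^\beta(s,a)$, with $\beta=c\beta^\star$ |

We assume that the optimal action is unique at every state that an optimal policy visits with positive probability. Let $\mathcal S^\star$ be the set of these states and $\mathcal X^\star$ the set of optimal pairs at them. Let $\mathcal D$ contain the remaining pairs at these states, which we call *departures*. Write $d^\star$ for the optimal occupancy, and put
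$$m=|\mathcal X^\star|,\qquad \Delta=\min_{x\in\mathcal D}\Delta(x)>0 .$$

### 2.1 What does the tightest bound ask the agent to do?

**Problem 1 (Noisy actions).** There is one state and $H=1$. Action $a$ gives reward $N(\mu_a,\sigma^2)$, and the agent has independent $N(0,\sigma^2)$ priors. Its posterior for $\mu_a$ is $N(\hat\mu_a,\sigma^2/n_a)$, so $\beta K^\beta(a)$ is exactly the posterior cumulant generating function. We write $\Delta_a$ for the gaps and label a best action $1$.

An informal calculation shows what to expect. Take two actions, both well estimated, with $n_1\approx\ell$. Then
$$F(\beta)\approx\mu_1+\frac{\sigma^2\beta}{2\ell}+\frac{e^{-\beta\Delta}}{\beta}.$$
The minimizer satisfies $\Delta e^{-\beta\Delta}\approx\sigma^2\beta/(2\ell)$, so $\beta^\star\approx\log\ell/\Delta$. The left side of this equation is the regret of the episode, and its sum is about $\sigma^2\log^2L/(4\Delta)$.

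The term that holds $\beta^\star$ down is the bonus of the *best* action. That bonus is too small to affect the ranking of the actions, but it accounts for most of the slack in the bound.

## 3 The price of the tightest bound

### 3.1 Three regimes

**Theorem 1.** *In every MDP of Section 2, the following hold almost surely.*

1. *If $c<1$, then $\liminf_L{\rm Reg}(L)/L^{(1-c)^2}>0$.*
2. *If $c=1$, then* $\displaystyle\lim_{L\to\infty}\frac{{\rm Reg}(L)}{\log^2L}=\frac{\sigma^2m}{4\Delta}$.
3. *If $c>1$, then ${\rm Reg}(L)=\Theta(\log L)$.*

The proof is in Appendix A. By Fatou's lemma, all three lower bounds also hold in expectation.

The constant at $c=1$ does not depend on the prior, the actual reward noise or the number of bad actions. Each optimal pair contributes the same amount, however rarely the optimal policy reaches it. For example, take DeepSea of depth $N$, with final reward $1$ and total cost $\eta<1$ for always moving right. Then $m=N$ and $\Delta=1-\eta$, so the regret is asymptotic to $\sigma^2N\log^2L/(4(1-\eta))$.

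### 3.2 Just past the critical point

**Theorem 2.** *In Problem 1 with a unique best action and $c>1$, almost surely and in expectation,*
$$\frac{{\rm Reg}(L)}{\log L}\to\sum_{a\ne1}\frac{2\sigma^2}{\Delta_a}\cdot\frac{z_a^2}{4(z_a-1)},\qquad z_a=\frac{(1+c)\Delta_a}{\Delta}.$$
*For $c=1$, the limit in Theorem 1 also holds in expectation in this problem.*

Appendices B and C give the proof. The Lai–Robbins lower bound is $\sum_{a\neq 1}2\sigma^2/\Delta_a$. With two actions, or with equal gaps, K-learning therefore pays $(1+c)^2/(4c)$ times the optimum. At $c=1.2$ this is an excess of less than one percent. As $c\downarrow1$ the factor tends to one, yet at $c=1$ it is infinite.

### 3.3 Comparison with the Bayes-optimal policy

K-learning is designed for Bayesian regret, so we should also judge it by that criterion. Draw the means in Problem 1 from the agent's own prior. Let $g$ be the density of the difference between the two largest means. Lai (1987, Theorem 3) shows that the smallest achievable Bayesian regret is asymptotic to $\frac12\sigma^2g(0)\log^2L$.

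**Theorem 3.** *In Problem 1 with $c=1$,*
$${\rm BayesRegret}(L)\sim\frac{\sigma^2g(0)}{24}\log^3L .$$
*For each fixed $c>1$, ${\rm BayesRegret}(L)=O(\log^2L)$.*

The proof is in Appendix C. At $\beta^\star$, the ratio to the Bayes-optimal regret is thus asymptotic to $(\log L)/12$ for any fixed number of actions. For $c>1$ the ratio is bounded.

#### 3.3.1 What this says about Thompson sampling

Take two actions and $c=1$. Theorem 1 gives $n_2\sim\sigma^2\log^2\ell/(4\Delta^2)$. Given these data, Thompson sampling would choose action 2 with probability $\exp(-(\frac18+o(1))\log^2\ell)$. Appendix A.3 shows that K-learning chooses it with probability at least of order $\log\ell/\ell$.

The divergence $D_{KL}(\text{Thompson}\,\|\,\text{K-learning})$ nevertheless tends to zero. This direction of the divergence strongly penalizes the neglect of a plausible action, but charges little for retaining an implausible one.

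### 3.4 Why does $\beta^\star$ look good in experiments?

The 'one unknown action' example of O'Donoghue et al. (2020) is noiseless. One observation removes all uncertainty, after which $\beta^\star=\infty$ and our effect disappears. With noise the effect is present but slow, since $(\log L)/12$ reaches one only at $L\approx1.6\times10^5$.

There is also little to lose by taking $c>1$. In the notation of Appendix A.1, the $\sqrt L$ analysis of O'Donoghue (2021) charges $\sigma^2\beta U/2+\mathcal H/\beta$ to each episode. For $\beta\ge\beta^\star$ the second term is at most the first. If $c\beta^\star$ is capped at the usual schedule $\bar\beta_\ell\approx\sqrt\ell$, the charge is at most $\sigma^2\bar\beta_\ell U+H\log A/\bar\beta_\ell$, so that analysis loses at most a factor of two. Lemmas 1 and 2 below hold whatever temperature is played. They show that the cap is eventually inactive, so Theorem 1 still applies.

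## 4 Conclusion

The temperature that gives K-learning its tightest bound lies on the boundary between polynomial and logarithmic regret. On that boundary the agent loses a logarithmic factor, even with exact posteriors and a correct prior. Multiplying $\beta^\star$ by any constant above one restores the logarithmic rate.

Our upper bounds for general MDPs are almost sure, and we prove them in expectation only for Gaussian bandits. We do not claim that the exponent $(1-c)^2$ is sharp. The uniqueness assumption cannot simply be dropped: with two best actions and an inferior one, the regret at $c=1$ is at least $L^{1/2-o(1)}$ (Appendix C.5).

## Appendix

### A Proof of Theorem 1

We argue along a sample path, for large $\ell$, and usually omit the index $\ell$. Constants $C$ may change from line to line. They may depend on the path, but not on $\ell$.

We use three properties of the estimates at $x$:

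- They change only when $x$ is visited.
- They converge to the truth if $n(x)\to\infty$.
- They satisfy $\hat P(s'|x)\le C/n(x)$ when $P(s'|x)=0$.

We also use the conditional Borel–Cantelli lemma (Freedman, 1973). For adapted variables in $[0,1]$, the partial sums and the partial sums of conditional means are almost surely either both bounded or asymptotically equivalent.

#### A.1 The variational form

Let $\hat V$, $\hat\Delta$ and $\hat\pi$ be the optimal values, the gaps and a deterministic optimal policy of the estimated MDP $(\hat\mu,\hat P)$. For a policy $\pi$ with occupancy $\lambda$ in that MDP, put
$$R=\sum_x\lambda(x)\hat\Delta(x),\qquad U=\sum_x\frac{\lambda(x)}{n(x)},\qquad\mathcal H=\sum_x\lambda(x)\log\frac1{\pi(x)}\le H\log A .$$
Backward induction with the variational formula for log-sum-exp gives
$$\Phi(\beta):=\beta\big(F(\beta)-\rho\cdot\hat V\big)=\max_\pi\{-\beta R+\tfrac12\sigma^2\beta^2U+\mathcal H\}\ge0,\tag{1}$$
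with the maximum attained at $\pi^\beta$. Hence $F$ is strictly convex, diverges at $0$ and $\infty$, and has derivative $\sigma^2U/2-\mathcal H/\beta^2$ evaluated at $\pi^\beta$. At $\beta=\beta^\star$ we obtain the *balance equation*
$$\mathcal H=\tfrac12\sigma^2\beta^2U.\tag{2}$$
Then $\Phi=2\mathcal H-\beta R$, so at $\beta=\beta^\star$,
$$\beta^2U\le C,\qquad\Phi\le C,\qquad\beta R\le C.\tag{3}$$

For $x=(s,a)$, define $f_s(\beta)=\beta(V^\beta(s)-\hat V(s))$ and $f_x(\beta)=\beta(K^\beta(x)-\hat V(s))$. Then $\pi^\beta(x)=e^{f_x-f_s}$. These functions satisfy (1) for trajectories started at $s$ or $x$. We write $R_x,U_x,\mathcal H_x$ for the corresponding sums, where $\mathcal H_x$ omits the first action. It follows that $f_s$ and $f_x$ are convex, and
$$f_s\ge0,\qquad f_x\ge-\beta\hat\Delta(x),\qquad f_x'=-R_x+\sigma^2\beta U_x\ \text{ at }\pi^\beta .$$
Let $\hat\lambda$ be the estimated occupancy of $\hat\pi$. Unrolling the Bellman equation along $\hat\pi$ gives $\Phi\ge\hat\lambda(s)f_s$ and
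$$\Phi(\beta)=\tfrac12\sigma^2\beta^2U(\hat\pi)+J,\qquad J=\sum_x\hat\lambda(x)\log\frac1{\pi^\beta(x)}\ge0.\tag{4}$$

**Lemma 1.** *Almost surely $n(x)\to\infty$ for every $x$, $\beta^\star\to\infty$, and $\beta^\star\le Cn(x)$.*

*Proof.* The estimates converge, so $R\le C$ for all policies. Suppose that the set $I$ of pairs visited finitely often is nonempty. Transitions outside $I$ are learned in the limit. Hence, uniformly over policies, the probability of hitting $I$ differs by $o(1)$ between the true and estimated MDPs.

For the played policy this probability tends to zero by Borel–Cantelli, so its $U$ tends to zero. For the uniform policy, $U\ge1/C$. Comparing the two in (1) shows that the played $\beta$ is bounded. Then all action probabilities are bounded below, and so is the probability of hitting $I$. This is a contradiction.

Now $U\to0$ for all policies. If $\beta^\star$ were bounded along a subsequence, $\mathcal H(\pi^{\beta^\star})$ would be bounded below there, contradicting (2). Finally, the uniform policy has $U\ge1/(Cn(x))$. Inserting it in (1) and using $\Phi(\beta^\star)\le C$ gives $\beta^\star\le Cn(x)$. ∎

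Borel–Cantelli now gives
$$\sum_{\ell\le L}d_\ell(x)\sim n_L(x),\qquad\sum_{\ell\le L}\frac{d_\ell(x)}{n_\ell(x)}\sim\log n_L(x).\tag{5}$$

#### A.2 The policy at $\beta^\star$

For a policy $\pi$ with true occupancy $d$ and one-episode regret $r$, put
$$q=\sum_{x\in\mathcal D}d(x),\quad u=\sum_x\frac{d(x)}{n(x)},\quad w=\sum_{x\notin\mathcal X^\star}\frac{d(x)}{n(x)},\quad u^\star=\sum_x\frac{d^\star(x)}{n(x)} .$$
Both $u$ and $u^\star$ are at least $1/\ell$.

Draw in advance, independently, an action from $\pi$ at each state and a successor for each pair. The trajectory of $\pi$ then follows the optimal trajectory until its first departure. This coupling gives
$$|d(x)-d^\star(x)|\le q,\quad\sum_{x\notin\mathcal X^\star}d(x)\le Hq,\quad\Delta q\le r\le Cq,\quad q\le\sum_{x\in\mathcal D}\pi(x)\le Cq.\tag{6}$$
The last inequality uses $q\ge d^\star(s)\pi(s,a)$ for $(s,a)\in\mathcal D$.

A partial trajectory that is possible in the true MDP has the same probability in the estimated MDP, up to a factor $1+o(1)$. An impossible transition has estimated probability $O(u)$. Also, $\hat\Delta$ eventually vanishes on $\mathcal X^\star$ and $\hat\pi$ is eventually optimal on $\mathcal S^\star$. Thus, uniformly over policies,
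$$\lambda(x)=(1+o(1))d(x)+O(u),\quad U\sim u,\quad R=(1+o(1))r+O(u),\quad U(\hat\pi)\sim u^\star,\tag{7}$$
where the $O(u)$ terms are nonnegative.

Suppose that $1\le\beta\le C\beta^\star$, and that $\pi^\beta$ has $q$ below a sufficiently small constant. Then
$$J\le C(q+\beta u^\star).\tag{8}$$
Indeed, pairs in $\mathcal X^\star$ contribute $O(q)$ by (6). Any other pair used by $\hat\pi$ has $\hat\lambda(x)=O(u^\star)$ and $\log(1/\pi^\beta(x))\le f_s\le C+C\beta^2/\min n\le C\beta$.

**Lemma 2.** *For $\beta=\beta^\star$ and the policy $\pi^{\beta^\star}$, we have $q\to0$, $u=w+(1+o(1))u^\star$, and $f_s\le C$ on $\mathcal S^\star$. Moreover,*
$$r\sim\sigma^2\beta\Big(u-\frac{u^\star}2\Big),\qquad\beta\le(1+o(1))\Big(2-\frac{u^\star}u\Big)\frac{\log\ell}\Delta.\tag{9}$$

*Proof.* The first claims follow from (3), (6), (7) and $\Phi\ge\hat\lambda(s)f_s$. Equations (1), (2) and (4) give
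$$R=\sigma^2\beta\big(U-U(\hat\pi)/2\big)-J/\beta .$$
Since $u-u^\star/2\ge u/3$ and $\beta\to\infty$, equations (7) and (8) yield the formula for $r$.

Next consider $\sum_xd(x)\log(1/\pi(x))$. Departures contribute at most $q\log(|\mathcal D|/q)$, by $\pi(x)\ge d(x)$ and Jensen's inequality. Pairs in $\mathcal X^\star$ contribute at most $q$, because $p\log(1/p)\le1-p$. States outside $\mathcal S^\star$ contribute at most $Hq\log A$. So (2) and (7) give
$$\tfrac12\sigma^2\beta^2u\le(1+o(1))\,q\log(1/q).$$
In particular $q\log(1/q)\ge1/\ell$, whence $\log(1/q)\le(1+o(1))\log\ell$. Substituting this, $q\le r/\Delta$ and the formula for $r$ proves the bound on $\beta$. ∎

For $x\in\mathcal D$, let $\omega_x$ be the estimated probability under $\pi^{\beta^\star}$ that $x$ is the first pair visited outside $\mathcal X^\star$. Lemma 2 gives
$$e^{f_x(\beta^\star)}/C\le\omega_x\le e^{f_x(\beta^\star)},$$
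and $q\le C\sum_x\omega_x$ for this policy.

**Lemma 3.** *At $\beta=\beta^\star$,*
$$\frac{\beta u^\star}C-\frac C\beta\sum_{x\in\mathcal D}\omega_x\le-\sum_{x\in\mathcal D}\omega_xf_x'(\beta)\le C\beta u^\star .$$

*Proof.* The derivative $\Phi'=-R+\sigma^2\beta U$ is the expected sum of $\sigma^2\beta/n-\hat\Delta$ along an estimated trajectory. Split this sum at the first exit from $\mathcal X^\star$.

The part before the exit contributes $(1+o(1))\sigma^2\beta u^\star$. Departures contribute $\sum_x\omega_xf_x'$. Exits by impossible transitions have probability $O(u^\star)$, and contribute $O(u^\star)$ since $\beta/n\le C$.

On the other hand, $F'=0$ means that $\Phi'=\Phi/\beta$. By (4),
$$-\sum_x\omega_xf_x'=(\tfrac12+o(1))\sigma^2\beta u^\star-J/\beta .$$
The claim follows from $J\ge0$ and (8). ∎

#### A.3 The case $c=1$

Here $d_\ell\to d^\star$. By (5), $n_\ell(x)\sim\ell d^\star(x)$ on $\mathcal X^\star$, so $u^\star\sim m/\ell$. Combining the two parts of (9),
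$$r_\ell\le(1+o(1))\frac{\sigma^2\log\ell}\Delta\Big(2(u-u^\star)+\frac{(u^\star)^2}{2u}\Big)\le(1+o(1))\frac{\sigma^2\log\ell}\Delta\Big(2w+\frac m{2\ell}\Big).$$
By (5), $\sum_{\ell\le L}w\sim\sum_{x\notin\mathcal X^\star}\log n_L(x)$.

The trivial bound $n_L\le L$ first gives ${\rm Reg}(L)=O(\log^2L)$. Then (5) and (6) give $n_L(x)=O(\log^2L)$ outside $\mathcal X^\star$, so in fact $\sum w=O(\log\log L)$. Summing the display again proves the upper bound.

For the lower bound, fix $\varepsilon\in(0,1)$ and a departure $x$ with gap $\Delta$. We have $r_\ell\ge\pi^{\beta^\star}(x)/C\ge e^{-\beta^\star\hat\Delta(x)}/C$. If $\beta^\star\le(1-\varepsilon)\log\ell/\Delta$, this is at least $\ell^{-1+\varepsilon/2}$. Otherwise we apply the first part of (9). In both cases,
$$r_\ell\ge(1-\varepsilon-o(1))\frac{\sigma^2m\log\ell}{2\Delta\ell}.$$
Sum over $\ell$ and let $\varepsilon\downarrow0$. ∎

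#### A.4 The case $c<1$

By Lemma 3, some departure $x=(s,a)$ satisfies $\omega_x(C/\beta^\star-f_x'(\beta^\star))\ge\beta^\star u^\star/C$. Since $-f_x'\le C$, this implies
$$f_x(\beta^\star)\ge-\log\ell,\qquad\beta^\star f_x'(\beta^\star)\le C.$$
Put $\alpha=\beta^\star R_x$ and $\gamma=\frac12\sigma^2(\beta^\star)^2U_x$, both evaluated at $\pi^{\beta^\star}$. The two inequalities give $\alpha-\gamma\le\log\ell+C$ and $2\gamma-\alpha\le C$. Using the same policy in the variational formula at $c\beta^\star$,
$$f_x(c\beta^\star)\ge-c\alpha+c^2\gamma=-c(2-c)(\alpha-\gamma)-c(1-c)(2\gamma-\alpha)\ge-c(2-c)\log\ell-C .$$
Convexity gives $f_s(c\beta^\star)\le\max\{f_s(0+),f_s(\beta^\star)\}\le C$. By (6), $r_\ell\ge\ell^{-c(2-c)}/C$. Summing proves the claim. ∎

#### A.5 The case $c>1$

Now $\beta=c\beta^\star$, and $\lambda,d,q,u,w$ refer to the played policy $\pi^\beta$. Equation (3) and Lemma 2 give $\beta^2u^\star\le C$. We first show that
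$$\min\{1,e^{f_y(\beta)}\}\le Cq\qquad(y\in\mathcal D).\tag{10}$$
This is trivial if $q$ exceeds a small constant. Otherwise (4) and (8) give $\Phi(\beta)\le C$. Then $f_s(\beta)\le C$ on $\mathcal S^\star$, and (6) gives (10).

We divide the departures into two groups.

*Suppose $f_x'(\beta)<-\Delta/2$.* By convexity the same inequality holds on $[\beta^\star,\beta]$, so
$$d(x)\le e^{f_x(\beta)}\le C\omega_xe^{-(c-1)\Delta\beta^\star/2}.$$
Since every $f_y'(\beta^\star)\le C$, Lemma 3 gives
$$\omega_x\le C\beta^\star u^\star+C\sum_{y:\,f_y'(\beta^\star)>0}\omega_y .$$
For each $y$ in this sum, $f_y$ increases beyond $\beta^\star$, so (10) gives $\omega_y\le Cq$. Hence $d(x)=o(u^\star+q)$.

*Suppose $f_x'(\beta)\ge-\Delta/2$.* Since $R_x\ge\hat\Delta(x)$, we have $\sigma^2\beta U_x\ge\Delta/3$. Pairs in $\mathcal X^\star$ contribute only $O(\beta u^\star)=o(1)$ to this quantity. By the Markov property,
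$$\lambda(x)\le C\beta\sum_{y\notin\mathcal X^\star}\frac{\lambda(y)}{n(y)} .$$
Using (7) and $\beta/n\le C$, we get $d(x)\le C(\beta w+u)$.

Sum over both groups and use $u^\star\le u+Cq$. This gives
$$q\le C_1(\beta w+u)$$
for some constant $C_1$. By (9), $\beta\le C\log\ell$. For a large enough constant $\Lambda$, the pairs with $n(y)>\Lambda\log\ell$ therefore contribute at most $q/(2C_1)$ to $\beta w$, by (6). Each remaining pair contributes at most $Cd(y)$. So for $\ell\le L$,
$$r_\ell\le Cu+C\sum_yd_\ell(y)\,\mathbf 1\{n_\ell(y)\le\Lambda\log L\}.$$
Both terms sum to $O(\log L)$ by (5).

For the lower bound, suppose that $\beta\le\log\ell/(2\Delta)$ throughout $[L/2,L]$. Then (10) gives $r_\ell\ge\ell^{-2/3}$ there, contradicting the upper bound. So $\beta^\star\ge(\log L)/C$ somewhere in that interval. Lemma 1 gives $n_L(x)\ge(\log L)/C$ for every $x$, and (5) gives ${\rm Reg}(L)\ge(\log L)/C$. ∎

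### B The almost sure limit in Theorem 2

From now on we rescale so that $\sigma=1$. Put $b=\beta^\star/\log\ell$ and, for $a\ne1$,
$$\nu_a=\frac{n_a}{\log\ell},\qquad e_a(\tau)=\tau\Delta_a-\frac{\tau^2}{2\nu_a}.$$
By Appendix A, $b\le C$, $1/C\le\nu_a\le C$ and $n_1\sim\ell$. For bounded $\tau$, the odds of $a$ against action 1 at inverse temperature $\tau\log\ell$ are $\ell^{-e_a(\tau)+o(1)}$. Also $\omega_a=\ell^{-e_a(b)+o(1)}$ and $-f_a'(\beta^\star)=e_a'(b)+o(1)$.

The two sides of Lemma 3 give two properties of every limit point $(\nu,b)$.

- **(P1)** Some $a$ has $e_a(b)\le1$ and $e_a'(b)\ge0$.
- **(P2)** If $\min_ae_a(b)<1$, then some $a$ has $e_a(b)<1$ and $e_a'(b)\le0$.

Indeed, the lower bound forces one term $\omega_a(e_a'(b)+o(1))$ to be at least $1/(C\ell)$, which gives (P1). If (P2) failed, the actions minimizing $e_a(b)$ would dominate the sum and violate its upper bound $\ell^{-1+o(1)}$.

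When it is nonempty, write $\{\tau:e_a(\tau)\ge1\}=[b_a^-,b_a^+]$. This interval grows with $\nu_a$, and $1/b_a^-+1/b_a^+=\Delta_a$. Put $b^-=\max_ab_a^-$ and $B=(1+c)/\Delta$.

*Step 1: at every limit point the intervals are nonempty and $cb^-\le\min_ab_a^+$.* Let $\nu$ be a limit along times $L$. Since ${\rm Reg}(L)=O(\log L)$, we can choose $\ell\in[L/2,L]$ with $r_\ell\le C\log L/L$. A limit point $(\nu',b')$ along these times has $\nu'\le\nu$, and satisfies $e_a(cb')\ge1$ for all $a$. By (P2) and concavity, it also satisfies $e_a(b')\ge1$ for all $a$. Both inequalities persist when $\nu'$ is increased to $\nu$.

*Step 2: at every limit point $b=b^-$ and $cb\le B$.* Property (P1) gives $b\le b^-$. If $b<b^-$, then (P2) gives $b>b_a^+$ for some $a$, contradicting Step 1. Step 1 also gives $\Delta\le\Delta_a\le(1+1/c)/b_a^-$ for every $a$, so $cb^-\le B$.

*Step 3: at every limit point $b_a^+=B$.* By Borel–Cantelli, the action played eventually always has probability at least $1/(\ell\log^2\ell)$. So a limit point along times when $a$ is played has $e_a(cb)\le1$. Since $cb\in(b_a^-,b_a^+]$, this forces $b_a^+=cb\le B$. Between plays of $a$, the ratio $\nu_a$ decreases. Hence $b_a^+\le B$ at every limit point.

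For an action with gap $\Delta$, it follows that $1/b_a^-\le\Delta-1/B=c/B$. Thus $B\le cb^-\le b_a^+\le B$ for all $a$.

Solving $e_a(B)=1$ gives $\nu_a\to B^2/(2(B\Delta_a-1))$. By (5), ${\rm Reg}(L)\sim\sum_a\Delta_an_a$, which is the stated limit. ∎

### C Expected and Bayesian regret

In this appendix, constants depend only on $A$ and $c$, unless a further dependence is indicated.

#### C.1 Inequalities for one episode

Put $\xi_a=\mu_a-\hat\mu_a$ and $\kappa=\max_an_a\xi_a^2/2$. Write $p_a=\pi^{\beta^\star}(a)$, $t_a=\log(1/p_a)$ and $v_a=(\beta^\star)^2/(2n_a)$. We use $\pi_a$ and $U$ for the played policy, with $\beta=c\beta^\star$.

**Lemma 4.** *For $c\ge1$, the following hold in every episode.*

1. *$t_a\le\beta^\star\Delta_a+2\kappa+C$ and $v_a\le2\beta^\star\Delta_a+6\kappa+C$.*
2. *$\beta^\star\le C\sqrt\ell$ and $\beta^\star\le C(1+\kappa+\log\ell)/\min\{\Delta,1\}$.*
3. *If $\hat\mu_a+\beta/n_a\le\hat\mu_1-\eta$ with $\eta>0$, then $\pi_a\le(\beta^\star/\eta)e^{-(c-1)\eta\beta^\star}U$.*
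4. *If $\hat\mu_a+\beta/n_a\le\mu_1-\eta$, then $\pi_a\le\pi_1\exp(n_1(\xi_1-\eta)_+^2/2)$.*

*Proof.* Write $F=F(\beta^\star)$. We have
$$\beta^\star(F-\mu_a)=t_a+v_a-\beta^\star\xi_a,\qquad\beta^\star|\xi_a|\le\min\{v_a+\kappa,\ v_a/2+2\kappa\}.\tag{11}$$
The balance equation reads $\sum p_at_a=\sum p_av_a$. So the most likely action $y$ has $t_y\le\log A$ and $v_y\le A\log A$. This gives $\beta^\star\le C\sqrt\ell$ and
$$\beta^\star(F-\mu_1)\le\beta^\star(F-\mu_y)\le C+\kappa .$$
Part 1 now follows from (11).

For the rest of part 2 we may assume $\beta^\star\ge1$. Balance and $p_yt_y\le1-p_y$ give
$$\sum_{a\ne y}p_a(t_a+1-v_a)\ge p_yv_y\ge\frac1{2A\ell}.$$
So some $z\ne y$ has $v_z\le t_z+1$ and $t_z\le C(1+\log\ell)$. By (11), $\beta^\star(F-\mu_a)\le C(1+\log\ell)+\kappa$ for both $a=y$ and $a=z$, while $\beta^\star(F-\mu_1)\ge-\kappa$. One of $y,z$ is suboptimal, which proves part 2.

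For part 3, rewrite balance as $\sum_jp_j(\hat\mu_j+\beta^\star/n_j-F)=0$. Let $Y$ index the positive terms. Since $F\ge\max_j\hat\mu_j$,
$$\eta p_a\le\beta^\star\sum_{j\in Y}p_j/n_j .$$
For $j\in Y$, the log odds of $j$ against $a$ have derivative at least $\eta$ on $[\beta^\star,\beta]$. Hence $p_j/p_a\le e^{-(c-1)\eta\beta^\star}\pi_j/\pi_a$, and part 3 follows.

For part 4, maximize the bound $\log(\pi_a/\pi_1)\le\beta(\xi_1-\eta)-\beta^2/(2n_1)$ over $\beta\ge0$. ∎

#### C.2 A decomposition, and the case $c>1$

When $n_a=n$, the error is $\xi_{a,n}=(\mu_a-Z_{a,n-1})/n$, where $Z_a$ is a standard Gaussian random walk.

We may assume $\|\mu\|_\infty^2\le20\log L$. This holds for fixed $\mu$ and large $L$, and its complement contributes $o(1)$ to the Bayesian regret. A union bound then gives $\kappa\le C\log L$ in all $L$ episodes, except with probability $O(L^{-2})$. Episodes violating this inequality contribute $o(1)$ to expected regret, and we discard them.

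Put $\delta=\max\{\min\{\Delta,1\},L^{-1/2}\}$. In the remaining episodes, $\beta^\star\le C\log L/\delta$. Actions with $\Delta_a<\delta$ cost at most $1/\delta$ in total.

For the other actions, fix $\varepsilon\in(0,1/4]$ and set $N_a=C_\varepsilon\log L/(\delta\Delta_a)$. We choose $C_\varepsilon$ so that $n_a>N_a$ implies $|\xi_a|+\beta/n_a\le\varepsilon\Delta_a$. Each episode is then of one of three types for action $a$.

*Type 1: $n_a\le N_a$.* There are at most $N_a$ such plays, costing $C_\varepsilon\log L/\delta$.

*Type 2: $n_a>N_a$ and $\xi_1>\eta:=\varepsilon\Delta_a$.* Following the idea of Agrawal and Goyal (2013), we charge these plays to plays of action 1. By Lemma 4(4), their expected number is at most
$$T_a=\sum_{n\le L}\mathbb E\big[\mathbf 1\{\xi_{1,n}>\eta\}e^{n(\xi_{1,n}-\eta)^2/2}\,\big|\,\mu\big].$$
For fixed $\mu$ each term is finite, since ${\rm Var}\,\xi_{1,n}<1/n$. Once $|\mu_1|/n\le\eta/2$ and $n\ge2$, Gaussian integration bounds it by $Ce^{-n\eta^2/8}/(\eta\sqrt n)$. Thus $T_a$ is bounded in $L$.

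Under the prior, sum over the possible labels $i$ of the best action. For each fixed label, $\xi_{i,n}\sim N(0,1/n)$, and $\mu_i-\mu_a$ has conditional density at most one given $\xi_{i,n}$. Therefore
$$\mathbb E\sum_a\Delta_aT_a\le C\sum_{n\le L}\int_0^\infty t\,\frac{e^{-n\varepsilon^2t^2/2}}{\varepsilon t\sqrt{2\pi n}}\,dt\le C_\varepsilon\log L.\tag{12}$$

*Type 3: $n_a>N_a$ and $\xi_1\le\varepsilon\Delta_a$.* Here
$$\hat\mu_a+\beta/n_a\le\hat\mu_1-(1-2\varepsilon)\Delta_a.\tag{13}$$
By Lemma 4(3), $\Delta_a\pi_a\le CU/\delta$ if $c>1$, and $\Delta_a\pi_a\le CU\log L/\delta$ if $c=1$. The variable $U$ is the conditional mean of the reciprocal count of the action played. These reciprocals sum to at most $A(1+\log L)$, so $\mathbb E\sum_{\ell\le L}U\le C\log L$.

Altogether,
$$\mathbb E[{\rm Reg}(L)\mid\mu]\le\frac{C_\varepsilon\log^kL}\delta+\sum_a\Delta_aT_a,\qquad k=\begin{cases}1,&c>1,\\2,&c=1.\end{cases}\tag{14}$$
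The density of $\Delta$ is $g(t)=A\,\mathbb E\,\varphi(t+M)$, where $\varphi$ is the standard normal density and $M$ is the maximum of $A-1$ standard normals. It is bounded and continuous, so $\mathbb E[1/\delta]=O(\log L)$. With (12) and (14), this proves Theorem 3 for $c>1$.

If a sum of nonnegative adapted variables is bounded by $N$, the sum of their conditional means has second moment at most $2N^2$. To see this, expand the square and condition on the earlier index. For fixed $\mu$ and $c>1$, the type 1 and type 3 parts of ${\rm Reg}(L)/\log L$ therefore have bounded second moments. The remainder has vanishing expectation. So the limit in Appendix B also holds in expectation.

#### C.3 The sharp upper bound for $c=1$

Let $\Delta\ge L^{-1/2}$. Let $r'$ be the sum of $\Delta_a\pi_a$ over the type 3 actions in an episode. By (13), each of these satisfies $\pi_a\le\pi_1e^{-(1-2\varepsilon)\beta\Delta_a}$. Hence
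$$(1-2\varepsilon)\beta r'\le\mathcal H=\beta^2U/2 .$$

Put $\theta=\max\{1,\log(n_1\Delta^2)\}$. If $(1-2\varepsilon)\beta\Delta\ge\theta$, each type 3 action has $\Delta_a\pi_a\le\pi_1\Delta e^{-\theta}\le\pi_1/(n_1\Delta)$. Otherwise we use the preceding display. In both cases,
$$r'\le\Big(A+\frac\theta{2(1-2\varepsilon)^2}\Big)\frac{\pi_1}{n_1\Delta}+\sum_{a\ne1}\frac{\beta\pi_a}{n_a}.\tag{15}$$
Action 1 is played at most once at each value of $n_1$, and
$$\sum_{n\le L}\frac{\max\{1,\log(n\Delta^2)\}}n\le\tfrac12\log^2(L\Delta^2)+C\log L .$$
This bounds the expected sum of the first term in (15).

For the second term, we sum $\beta/n_a$ over the plays of $a$. Lemma 4(1) gives $\beta/n_a\le4\Delta_a+C\sqrt{\log L/n_a}$. So plays with $n_a\le N_a$ contribute at most $C_\varepsilon\log L/\delta$. Later plays contribute at most
$$\frac{C\log L}\delta\big(1+\log(1+n_{L+1}(a)/N_a)\big).$$
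Appendix C.2 gives $\mathbb E[n_{L+1}(a)\mid\mu]\le CN_a\log L+T_a$. By Jensen's inequality, the last display has expectation at most $C\log L\log\log L/\delta+C\Delta_aT_a$. Thus
$$\mathbb E[{\rm Reg}(L)\mid\mu]\le\frac{\log^2(L\Delta^2)}{4(1-2\varepsilon)^2\Delta}+\frac{C_\varepsilon\log L\log\log L}\delta+C\sum_a\Delta_aT_a.\tag{16}$$
For fixed $\mu$, let $L\to\infty$ and then $\varepsilon\downarrow0$. Together with Theorem 1 and Fatou's lemma, this completes Theorem 2.

Under the prior, the region $\Delta<L^{-1/2}$ contributes $O(\log^2L)$ by (12) and (14). The last two terms of (16) average to $o(\log^3L)$. The substitution $y=\log(Lt^2)$ gives
$$\int_{L^{-1/2}}^\infty\frac{\log^2(Lt^2)}{4t}\,g(t)\,dt\sim\frac{g(0)}8\int_0^{\log L}y^2\,dy=\frac{g(0)}{24}\log^3L.\tag{17}$$
Letting $\varepsilon\downarrow0$ proves the upper bound in Theorem 3.

#### C.4 The matching lower bound

Restrict to $\|\mu\|_\infty\le(\log L)^{1/5}$ and $L^{-1/2+\varepsilon}\le\Delta\le1$. By the law of the iterated logarithm, $\kappa\le\sqrt{\log L}$ in all $L$ episodes with probability tending to one, uniformly over these $\mu$. On that event, consider an episode with $\theta:=\log(\ell\Delta^2)\ge\varepsilon\log L$.

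If $\beta\Delta\le(1-\varepsilon)\theta$, Lemma 4(1) applied to the second-best action gives
$$r_\ell\ge\frac{e^{\varepsilon\theta-2\kappa-C}}{\ell\Delta}\ge\frac\theta{\ell\Delta}.$$
Otherwise the same lemma gives $t_a+1\le(1+o(1))\beta\Delta_a$ for all $a\ne1$. By balance,
$$\frac{\beta^2}{2\ell}\le\mathcal H\le\sum_{a\ne1}\pi_a(t_a+1)\le(1+o(1))\beta r_\ell .$$
In both cases $r_\ell\ge(1-\varepsilon-o(1))\theta/(2\ell\Delta)$. Summing over episodes,
$${\rm Reg}(L)\ge(1-\varepsilon-o(1))\frac{\log^2(L\Delta^2)-\varepsilon^2\log^2L}{4\Delta}.$$
The restriction on $\|\mu\|_\infty$ changes the density of $\Delta$ by $o(1)$, uniformly on $[0,1]$. Integrating as in (17) and letting $\varepsilon\downarrow0$ completes the proof of Theorem 3. ∎

#### C.5 Tied best actions

Take $c=1$ in Problem 1, with two best actions and at least one inferior action. Lemma 1, equation (5) and Lemma 4(1) do not use uniqueness.

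Almost surely $\kappa=O(\log\log L)$ throughout the first $L$ episodes. Both best actions therefore have probability at least $L^{-o(1)}$, and so $\mathcal H\ge L^{-o(1)}$. By (5), some episode $\ell\le L$ has $U=O(\log L/L)$. Balance gives $\beta^\star\ge L^{1/2-o(1)}$ in that episode. By Lemma 1 the inferior action has been played at least $L^{1/2-o(1)}$ times, and (5) gives ${\rm Reg}(L)\ge L^{1/2-o(1)}$. ∎
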